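\documentclass[number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{prf}{Proof}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTm}{\mathrm{OPT}^{-}}
\newcommand{\profit}{\mathit{profit}_{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically tight welfare--profit trade-offs for ridesharing auctions with downward closed alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study budget-balanced and strategy-proof ridesharing auctions in which the feasible trips are downward closed and have at most $k$ passengers. The Weighted Minimum Surplus (WMS) auction of Schwarzstein and Schouery obtains a $1/H_k$ fraction of the optimal surplus welfare and, when it serves at least two passengers, collects a $1/(kH_k)$ fraction of that optimum as surplus profit. For every $0<\eps\le 1/3$, we give a deterministic auction that raises the first fraction to $1-\eps$ and, on the same instances, the second to $\Omega(\eps/\log k)$. For $\eps\le 1/8$ and $k\ge 3$, this is optimal among deterministic auctions up to an absolute constant. For randomized auctions we find the leading constant. With $\eps$ fixed, $k\to\infty$, and profit compared with the optimum after deleting the most important passenger, the best fraction is $(\rho(\eps)+o(1))/\ln k$, where $\rho(\eps)=\inf_{\mu>0}\mu\,(\eps+1/(e^\mu-1))$.
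\end{abstract}

\maketitle

\section{Introduction}

A ridesharing platform that sells seats by auction has several goals. The fares should pay for the driver's detour, no passenger should gain from a false bid, the seats should go to those who value them, and some of this value should be collected as profit. The last two goals conflict. When seats are plentiful, an auction that maximizes welfare serves everyone, and no passenger pays more than the minimum fare. To earn more, the platform must be prepared to turn passengers away.

Schwarzstein and Schouery~\cite{SS} guarantee that the driver is paid by giving each passenger a reserve price, and they measure welfare and profit in excess of these prices. Suppose that the feasible trips are downward closed and have at most $k$ passengers. Let $\OPT$ be the largest surplus welfare of a trip, and let $H_k$ be the $k$-th harmonic number. Their \emph{Weighted Minimum Surplus} (WMS) auction has surplus welfare at least $\OPT/H_k$. If it serves at least two passengers, it also has surplus profit at least $\OPT/(kH_k)$. An example in Section~\ref{sec:example} meets both bounds within a factor of two, so a substantial improvement requires a different auction.

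In this paper, we ask how much profit can be guaranteed, with no prior information on the values, by an auction that gives up only an $\eps$ fraction of the optimal surplus welfare.

\subsection{Literature Review}

Besides WMS, Schwarzstein and Schouery~\cite{SS} propose the $\mathrm{VCG}_s$ auction, which applies the Vickrey--Clarke--Groves mechanism to the surpluses. It maximizes surplus welfare, but its surplus profit can be zero.

Worst-case profit guarantees for digital goods, where any set of bidders may be served, were developed by Goldberg et al.~\cite{GHKSW}. For combinatorial auctions with $n$ bidders and $m$ goods, Micali and Valiant~\cite{MV} compare revenue with the optimal welfare without the strongest bidder. They show that the best fraction has order $1/\log\min\{n,m\}$ for randomized auctions, while deterministic auctions lose a factor linear in $\min\{n,m\}$. For digital goods, a harmonic guarantee also follows from the folklore auction that runs a $j$-unit Vickrey auction with probability proportional to $1/j$. Thus, a logarithmic bound on \emph{expected} profit is known. Running such an auction with probability $\eps$, and VCG otherwise, keeps a $1-\eps$ fraction of the welfare in expectation and guarantees a profit fraction of about $\eps/\ln k$ for $k$ bidders.

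Aggarwal et al.~\cite{AFGHIS} use hat puzzles to derandomize digital goods auctions. They keep a quarter of the expected profit, minus a term proportional to the largest bid. Ben-Zwi et al.~\cite{BNW} remove the constant factor at the expense of a larger additive term. Neither result preserves welfare. Moreover, these additive terms can cancel a guarantee of order $\OPT/\log k$ once a single bid has that order, whereas the WMS guarantee allows one passenger to hold a constant fraction of $\OPT$.

Trade-offs between welfare and revenue have been studied with known priors by Diakonikolas et al.~\cite{DPPS}, for item pricing with known demand by Anshelevich et al.~\cite{AKS} and by Anshelevich and Sekar~\cite{AS}, and with side information on the bidders by Balcan et al.~\cite{BPS}. Our auctions have none of this information.

We use three ideas from earlier work. Selecting a feasible set first, and then running a digital goods auction inside it, is due to Aggarwal and Hartline~\cite{AH}. Treating bids rounded to powers of two as hat colors to be guessed comes from Aggarwal et al.~\cite{AFGHIS}, and we guess them by the classical modular sum strategy (see Butler et al.~\cite{BHKL}). Finally, our impossibility proofs draw values from the equal-revenue distribution, as in Goldberg et al.~\cite{GHKSW}, or from a tilted version of it.

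\subsection{Our contribution}

All of our results assume downward closed trips with at most $k$ passengers. Let $\OPTm$ be the smallest value to which $\OPT$ can be reduced by deleting one passenger.

Our main auction is the \emph{Quantile-or-Guess} (QG) auction, which is deterministic, strategy-proof and budget-balanced. For any $\eps\in(0,1)$, it always has surplus welfare at least $(1-\eps)\OPT$. Whenever $\OPTm\ge\eps\,\OPT$, its surplus profit is at least
\[
\frac{\eps\,\OPTm}{31(\lceil\log_2k\rceil+3)}
\]
(Theorems~\ref{theo:welfare} and~\ref{theo:profit}). If WMS serves two or more passengers, then $\OPTm\ge\OPT/3$. Hence, for fixed $\eps\le1/3$, the pair of ratios $(H_k,\,kH_k)$ of~\cite{SS} becomes $(1/(1-\eps),\,O(\log k))$, under a weaker hypothesis and with no additive loss. The auction needs one run of $\mathrm{VCG}_s$ and $O(k^2)$ further operations.

For $\eps\le1/8$ and $k\ge3$, no deterministic auction with this welfare guarantee improves the profit guarantee by more than an absolute constant (Theorem~\ref{theo:detupper}).

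For randomized auctions we determine the trade-off to leading order. For fixed $\eps\in(0,1)$ and expected surplus welfare at least $(1-\eps)\OPT$, the largest fraction of $\OPTm$ that can be guaranteed as expected surplus profit is $(\rho(\eps)+o(1))/\ln k$ as $k\to\infty$ (Theorem~\ref{theo:frontier}), where
\begin{equation}\label{eq:rho}
\rho(\eps)=\inf_{\mu>0}\ \mu\left(\eps+\frac{1}{e^\mu-1}\right).
\end{equation}
We have $\rho(\eps)=1$ exactly when $\eps\ge1/2$, so asymptotically optimal profit is compatible with half of the welfare and with no larger constant fraction. As $\eps\to0$, we have $\rho(\eps)\sim\eps\ln(1/\eps)$. This exceeds by an unbounded factor both the guarantee of the lottery described above and that of every deterministic auction.

We have not optimized the constant $31$. With $\eps=1/3$, our welfare bound is better than that of WMS for every $k\ge3$, and our profit bound is better for $k\ge600$. For a single car, the profit bound of WMS remains numerically stronger.

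\paragraph{Paper organization}
Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:auctions} defines the auctions. Their guarantees are proved in Section~\ref{sec:bounds}, and the matching impossibility results in Section~\ref{sec:upper}. Section~\ref{sec:multi} treats several drivers, and Section~\ref{sec:conclusion} lists open questions.

\section{Auction-based ridesharing}\label{sec:problem}

We follow the model of~\cite{SS}. Each passenger $i$ in a finite set $I$ has a private value $v_i\ge0$ for being served, a public reserve price $r_i$, and a \emph{surplus} $s_i=v_i-r_i$. A \emph{trip} is a set of passengers. The public family $\mathcal A$ of \emph{alternatives} consists of trips $A$ that the driver can serve and that satisfy $\sum_{i\in A}r_i\ge\mathit{cost}(A)$. Throughout, $\mathcal A$ is nonempty and \emph{downward closed}, meaning that subsets of alternatives are alternatives, and $|A|\le k$ for all $A\in\mathcal A$.

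An auction maps the bids to a winning trip $A^*\in\mathcal A$ and prices $p_i$. Served passengers pay at most their bids, and the others pay nothing. It is \emph{strategy-proof} if bidding $v_i$ always maximizes the utility of $i$, which is $v_i-p_i$ if $i$ is served and zero otherwise. We therefore identify bids with values. It is \emph{budget-balanced} if $\sum_i p_i\ge\mathit{cost}(A^*)$. Our randomized auction has both properties for every outcome of its coins, while our impossibility result allows any (measurable) auction that is strategy-proof in expectation.

The \emph{surplus welfare} of a trip is $V_s(A)=\sum_{i\in A}s_i$, and the \emph{surplus profit} of the auction is $\profit(A^*)=\sum_{i\in A^*}(p_i-r_i)$. Our benchmarks are
\[
\OPT=\max_{A\in\mathcal A}V_s(A),\qquad
\OPT_{-i}=\max_{A\in\mathcal A,\ i\notin A}V_s(A),\qquad
\OPTm=\min_{i\in I}\OPT_{-i}.
\]
In~\cite{SS}, passengers of negative surplus are discarded at the start. By downward closure, this changes none of the benchmarks.

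Among the remaining trips, the WMS auction chooses one that maximizes $wm(A)=|A|\min_{i\in A}s_i$. The next lemma translates the hypothesis of its profit guarantee into our notation.

\begin{lemma}\label{lemma:hypothesis}
If the WMS auction serves at least two passengers, then $\OPTm\ge\OPT/3$.
\end{lemma}
\begin{prf}
Let $A$ be the trip chosen by WMS, and let $O$ be an alternative with $V_s(O)=\OPT$. If $i\notin O$, then $\OPT_{-i}=\OPT$. If $i\in O$, then $\{i\}\in\mathcal A$, so $s_i\le wm(A)$. As $|A|\ge2$, we get $\OPT_{-i}\ge V_s(A\setminus\{i\})\ge wm(A)/2\ge s_i/2$. Hence $\OPT=s_i+V_s(O\setminus\{i\})\le3\,\OPT_{-i}$.\qed
\end{prf}

\section{Auctions}\label{sec:auctions}

Both of our auctions add personal offers to $\mathrm{VCG}_s$. We describe this common part first. We then give the randomized auction, which is simpler, and finally the deterministic one.

\subsection{VCG-based auctions with offers}

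Let $O$ be the alternative that maximizes $V_s$, with ties broken by a fixed total order on $\mathcal A$. By downward closure, its members have nonnegative surplus. For $i\in O$, let $c_i=\OPT_{-i}-V_s(O\setminus\{i\})$, and note that $0\le c_i\le s_i$.

Each $i\in O$ receives an \emph{offer} $t_i\ge0$, which may depend on the bids only through the set $O$ and the surpluses of $O\setminus\{i\}$. We say that $i$ \emph{accepts} if $s_i\ge t_i$, and \emph{refuses} otherwise. The winning trip $A^*$ consists of the members of $O$ who accept, and each of them pays
\[
p_i=r_i+\max\{c_i,t_i\}.
\]
The following is the composition argument of~\cite{AH} in our setting.

\begin{lemma}\label{lemma:sp}
Every auction of this form is strategy-proof and budget-balanced.
\end{lemma}
\begin{prf}
Fix a passenger $i$ who belongs to some alternative, and fix the other bids. The best alternative $O_i$ containing $i$ does not depend on the bid of $i$, and $i\in O$ if and only if $O=O_i$. So the numbers $c_i$ and $t_i$ computed from $O_i$ do not depend on that bid either. We have $i\in O$ if $s_i>c_i$, and $i\notin O$ if $s_i<c_i$. Thus, $i$ is served when bidding above $r_i+\max\{c_i,t_i\}$, is not served when bidding below it, and pays exactly this amount when served. This gives strategy-proofness. Finally, $A^*\subseteq O$ is an alternative, so $\sum_ip_i\ge\sum_{i\in A^*}r_i\ge\mathit{cost}(A^*)$.\qed
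\end{prf}

If $|O|\le1$, both auctions simply serve $O$ with offer zero. The surplus welfare is then $\OPT$ and the surplus profit is at least $\OPTm$, so all our guarantees hold. In the rest of this section and in Section~\ref{sec:bounds}, we assume that $m=|O|\ge2$.

Rank the members of $O$ by decreasing surplus, breaking ties by a fixed order on $I$. The \emph{leader} $\ell(i)$ of $i$ is the highest ranked member of $O\setminus\{i\}$. Let
\[
S_i=V_s(O\setminus\{i\}),\qquad D_i=S_i-s_{\ell(i)},\qquad
\Phi_i(p)=p+\sum_{j\in O\setminus\{i\},\ s_j\le p}s_j .
\]
The function $\Phi_i$ is increasing, right-continuous and unbounded. So, for $y\ge0$, we may define the \emph{quantile price}
\[
Q_i(y)=\min\{p\ge0:\Phi_i(p)\ge y\}.
\]
Given $O$, none of $\ell(i)$, $S_i$, $D_i$ and $Q_i$ depends on $s_i$.

For the analysis only, we name the members of $O$ by their ranks, so that $s_1\ge\dots\ge s_m$. Let $L_j=s_j+\dots+s_m$, with $s_{m+1}=L_{m+1}=0$, and let $U=L_2$. Then
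\begin{equation}\label{eq:D}
U\le S_i\le\OPT,\qquad D_1=U-s_2,\qquad D_i=U-s_i\ \text{ for } i\ge2.
\end{equation}
Let $R$ be the sum of the accepted offers. In both auctions, passenger $1$ will always accept. Since $\OPT_{-1}=U+c_1$, we then have
\begin{equation}\label{eq:lift}
\profit(A^*)\ge\max\{c_1,R\}\qquad\text{and}\qquad U+c_1\ge\OPTm .
\end{equation}

The next lemma shows that the argument $y$ of a quantile price bounds the welfare lost by using it.

\begin{lemma}\label{lemma:quantile}
Quantile prices have the following properties.
\begin{enumerate}
\item[(a)] If $y\le L_i$, then $Q_i(y)\le s_i$.
\item[(b)] If $y\ge L_j$, where $1\le j\le m+1$, then $Q_i(y)\ge s_j$.
\item[(c)] If $y\ge 0$ and every $i$ in a set $J\subseteq O$ refuses an offer $Q_i(y_i)$ with $y_i\le y$, then $V_s(J)\le y$.
\end{enumerate}
\end{lemma}
\begin{prf}
Part~(a) holds because $\Phi_i(s_i)\ge L_i$. For~(b), if $0\le p<s_j$, then $\Phi_i(p)\le p+L_{j+1}<L_j$. For~(c), suppose that $J$ is nonempty and let $i$ be its highest ranked member. By~(a), $V_s(J)\le L_i<y_i\le y$.\qed
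\end{prf}

\subsection{Random Quantile auction}

The \emph{Random Quantile} (RQ) auction is specified by a probability density $f$ on $[0,1]$ that is bounded by a constant $M$ and for which $u^2f(u)$ is nondecreasing. Let $C=4\sqrt M$. The auction has two branches.
\begin{enumerate}
\item With probability $C/(H_k+C)$, every $i\in O$ is offered $t_i=s_{\ell(i)}$.
\item Otherwise, a number $u$ is drawn from $f$, and every $i\in O$ is offered $t_i=Q_i(uD_i)$.
\end{enumerate}
Lemma~\ref{lemma:sp} applies to every outcome of the coins. Passenger $1$ accepts in the first branch because $s_2\le s_1$, and in the second by Lemma~\ref{lemma:quantile}(a).

\subsection{Quantile-or-Guess auction}

Without randomness, we need two sources of profit. If small surpluses add up to a sizable amount, we try to guess the surpluses in a limited zone of passengers, in such a way that one part of the zone is guessed correctly. If they do not, a quantile price is high, and it suffices to offer it to one of the two highest ranked passengers. An offer cannot depend on its recipient's bid, so we cannot decide once for everyone which situation holds. Instead, we place the passengers on a circle and use one method on each side of it.

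Given $\eps\in(0,1)$, let
\[
q=\lceil\log_2k\rceil+3,\qquad \kappa=\frac{\eps}{30q},\qquad \gamma=\frac{2\eps}{3}=20q\kappa .
\]
The \emph{exponent} of $j\in O$ is $e_j=\lfloor\log_2s_j\rfloor$ if $s_j>0$, and $e_j=0$ otherwise. The \emph{weight} of a surplus $s\ge0$ at scale $\tau\ge0$ is
\[
w_\tau(s)=\max\{0,\min\{s,\,2\tau-s\}\}.
\]
It equals $s$ for $s\le\tau$, vanishes for $s\ge2\tau$, and never exceeds $\min\{s,\tau\}$.

Fix a circular order of $I$ before the bids are submitted, and restrict it to $O$. For $i\in O$, let $T_i=\kappa D_i$. Removing $i$ and $\ell(i)$ from the circle leaves two possibly empty arcs. Let $x_i$ be the total weight, at scale $T_i$, of the arc that runs clockwise from $\ell(i)$ to $i$. Let $\bar x_i$ be the total weight of the other arc at the same scale. The QG auction makes the following offers.
\begin{description}
\item[Quantile rule.] If $x_i\ge\bar x_i$, then $t_i=Q_i(\gamma S_i)$.
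\item[Guess rule.] If $x_i<\bar x_i$ and $x_i<9qT_i$, let $\sigma_i=\lfloor x_i/(9T_i)\rfloor$. Let $g_i$ be the largest integer such that
\[
2^{g_i}\le4T_i\qquad\text{and}\qquad g_i+\sum_{j\in O\setminus\{i\}}e_j\equiv\sigma_i\pmod q .
\]
Then $t_i=\min\{2^{g_i},T_i,s_{\ell(i)}\}$.
\item[Default rule.] In all other cases, $t_i=0$.
\end{description}
The condition of the guess rule implies $T_i>0$, so $\sigma_i$ and $g_i$ are well defined. After sorting $O$, each offer takes $O(k)$ operations, counting floors, binary logarithms and powers of two as single operations.

\begin{theorem}\label{theo:sp}
The QG auction is strategy-proof and budget-balanced, and it always serves the highest ranked member of $O$.
\end{theorem}
\begin{prf}
Given $O$, the offer $t_i$ does not depend on $s_i$, so Lemma~\ref{lemma:sp} applies. Passenger $1$ accepts under the quantile rule because $\gamma S_1\le L_1$, and under the other two rules because $t_1\le s_2$.\qed
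\end{prf}

\subsubsection{Example}\label{sec:example}

Take $k\ge3$ passengers, let every trip be an alternative, and let $s_1=1$ and $s_j=1/(j-1)$ for $j\ge2$. Then $\OPT=1+H_{k-1}\ge H_k$ and $\OPTm=H_{k-1}$.

The best trip of size $j\ge2$ has $wm=j/(j-1)$, so WMS serves $\{1,2\}$. Without either winner, the largest value of $wm$ is $1$, and the trip $I$ exceeds this value. By the WMS price formula~\cite[Equation~(1)]{SS}, each winner pays $1/k$ above the reserve price. So WMS has surplus welfare $2\le2\,\OPT/H_k$ and surplus profit $2/k\le2\,\OPT/(kH_k)$.

By the results of the next section, the QG auction with $\eps=1/3$ has surplus welfare at least $2H_k/3$ on this instance, and its surplus profit is bounded below by a positive constant independent of $k$.

\section{Lower bounds on Surplus Welfare and Profit}\label{sec:bounds}

If $U=0$, then serving passenger $1$ gives surplus welfare $\OPT$ and, by~\eqref{eq:lift}, surplus profit at least $\OPTm$. All guarantees of this section then hold, so we assume $U>0$.

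\subsection{Lower bound on the surplus welfare of the QG auction}

Each offer is computed at its own scale $T_i$. We compare these scales with the common scale $T=\kappa U$. For $i\ge2$, let $X_i$ be the total weight at scale $T$ of the passengers strictly between $1$ and $i$, going clockwise from $1$. Let $B=\sum_{i\ge2}w_T(s_i)$. The intervals $[X_i,X_i+w_T(s_i))$ with $i\ge2$ partition $[0,B)$, and each has length at most $T$.

\begin{lemma}\label{lemma:position}
If $i\ge2$ and $s_i\le2T$, then
\[
(1-2\kappa)T\le T_i\le T,\qquad X_i-2s_i\le x_i\le X_i,\qquad \bar x_i\ge B-X_i-5T .
\]
\end{lemma}
\begin{prf}
We have $\ell(i)=1$, and~\eqref{eq:D} gives $T_i=T-\kappa s_i$, which proves the first claim. Lowering the scale from $T$ to $T_i$ raises no weight, lowers each weight by at most $2\kappa s_i$, and does not affect surpluses that are at most $T_i$. The surpluses in $O\setminus\{1,i\}$ sum to $D_i$, so at most $D_i/T_i=1/\kappa$ of them exceed $T_i$. Each arc therefore loses weight at most $2s_i\le4T$. At scale $T$, the two arcs have weights $X_i$ and $B-X_i-w_T(s_i)\ge B-X_i-T$, and the other claims follow.\qed
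\end{prf}

\begin{theorem}\label{theo:welfare}
For downward closed alternatives and $\eps\in(0,1)$, the QG auction satisfies $V_s(A^*)\ge(1-\eps)\OPT$ for all bids.
\end{theorem}
\begin{prf}
By Lemma~\ref{lemma:quantile}(c) and~\eqref{eq:D}, the passengers who refuse under the quantile rule have total surplus at most $\gamma\,\OPT=2\eps\,\OPT/3$.

Suppose that $i$ refuses under the guess rule. Then $i\ge2$ and $s_i<T_i\le T$, so $w_T(s_i)=s_i$. Lemma~\ref{lemma:position} and $q\ge3$ give
\[
X_i+s_i\le x_i+3s_i<(9q+3)T\le10qT=\eps U/3 .
\]
The intervals $[X_i,X_i+s_i)$ of these passengers are disjoint, so their total surplus is at most $\eps U/3\le\eps\,\OPT/3$. Nobody refuses under the default rule.\qed
\end{prf}

\subsection{Lower bound on the surplus profit of the QG auction}

We bound $R$ in two cases, according to the total weight $B$. When $B$ is large, the profit comes from the guess rule.

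\begin{lemma}\label{lemma:large}
If $B\ge(18q+3)T$, then $R\ge T$.
\end{lemma}
\begin{prf}
Let $\sigma\in\{0,\dots,q-1\}$ be congruent to $\sum_{j\in O}e_j$ modulo $q$. Consider the passengers $i\ge2$ with $w_T(s_i)>0$ and
\[
(9\sigma+4)T\le X_i<(9\sigma+8)T .
\]
Since all intervals in the partition of $[0,B)$ have length at most $T$, the intervals of these passengers cover $[(9\sigma+5)T,(9\sigma+8)T)$. So their total weight at scale $T$ is at least $3T$. Those with $s_i<T/k$ contribute at most $T$. The others form a set $J$ of total weight at least $2T$.

Fix $i\in J$, so that $T/k\le s_i<2T$. By Lemma~\ref{lemma:position}, we have $9(\sigma+1)(T-T_i)\le18q\kappa T\le T$, and hence
\[
9\sigma T_i\le X_i-4T\le x_i\le X_i<9(\sigma+1)T-T\le9(\sigma+1)T_i .
\]
Since $X_i<(9q-1)T$, the same lemma gives
\[
\bar x_i\ge B-X_i-5T>(9q-1)T>x_i .
\]
Thus, the guess rule applies to $i$ with $\sigma_i=\sigma$, and so $g_i\equiv e_i\pmod q$. As $T/2\le T_i\le T$, we also have
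\[
2^{e_i}\le s_i<2T\le4T_i\qquad\text{and}\qquad 2^{e_i+q}>8k\cdot\frac{s_i}{2}\ge4T\ge4T_i .
\]
Therefore $g_i=e_i$. Because $2^{e_i}\le s_i\le s_1$, the offer is $t_i=\min\{2^{e_i},T_i\}$, and it is accepted. Finally, $t_i\ge\min\{s_i,T\}/2\ge w_T(s_i)/2$. Summing over $J$ gives $R\ge T$.\qed
\end{prf}

When $B$ is small, we use the fact that the offers to passengers $1$ and $2$ are computed at the same scale, even if $s_1$ and $s_2$ are far apart.

\begin{lemma}\label{lemma:small}
If $B<(18q+3)T$ and $U\ge\gamma\,\OPT$, then $R\ge T$.
\end{lemma}
\begin{prf}
We have $\ell(1)=2$, $\ell(2)=1$ and $T_1=T_2$. Hence $x_1=\bar x_2$ and $x_2=\bar x_1$, so the quantile rule applies to some $i\in\{1,2\}$. This passenger accepts by Lemma~\ref{lemma:quantile}(a), since $\gamma S_i\le\gamma\,\OPT\le U\le L_i$.

To bound the offer, note that
\[
T+B<(18q+4)T\le20qT=\gamma U .
\]
In particular $B<U$, so some $j\ge2$ has $s_j>T$, and therefore $s_1>T$. Thus, every member of $O$ with surplus at most $T$ contributes their whole surplus to $B$. It follows that $\Phi_i(T)\le T+B<\gamma U\le\gamma S_i$, and so $t_i=Q_i(\gamma S_i)>T$.\qed
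\end{prf}

The two lemmas give our main profit guarantee.

\begin{theorem}\label{theo:profit}
Let the alternatives be downward closed with at most $k$ passengers each, and let $\eps\in(0,1)$. If $\OPTm\ge\eps\,\OPT$, then the QG auction satisfies
\[
\profit(A^*)\ge\frac{\eps\,\OPTm}{31(\lceil\log_2k\rceil+3)} .
\]
In particular, if $\eps\le1/3$ and the WMS auction would serve at least two passengers, then the QG auction satisfies
\[
\profit(A^*)\ge\frac{\eps\,\OPT}{93(\lceil\log_2k\rceil+3)} .
\]
\end{theorem}
\begin{prf}
If $c_1\ge\OPTm/31$, the first bound follows from~\eqref{eq:lift}. Otherwise, \eqref{eq:lift} gives $U\ge\frac{30}{31}\OPTm\ge\frac{30}{31}\eps\,\OPT\ge\gamma\,\OPT$. By Lemmas~\ref{lemma:large} and~\ref{lemma:small},
\[
\profit(A^*)\ge R\ge T=\frac{\eps U}{30q}\ge\frac{\eps\,\OPTm}{31q}.
\]
The second bound follows from the first and Lemma~\ref{lemma:hypothesis}.\qed
\end{prf}

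\subsection{Lower bounds for the RQ auction}

The guarantees of the RQ auction need no hypothesis on the bids. They are expressed through
\[
\delta=\int_0^1uf(u)\,du\qquad\text{and}\qquad\lambda=\int_0^1\sqrt{f(u)}\,du\le1 .
\]

\begin{theorem}\label{theo:random}
For downward closed alternatives with at most $k$ passengers each, and for all bids, the RQ auction satisfies
\[
\E[V_s(A^*)]\ge\frac{(1-\delta)H_k}{H_k+C}\,\OPT
\qquad\text{and}\qquad
\E[\profit(A^*)]\ge\frac{\lambda^2\,\OPTm}{H_k+C+1}.
\]
\end{theorem}
\begin{prf}
In the second branch, the passengers who refuse have total surplus at most $u\,\OPT$, by Lemma~\ref{lemma:quantile}(c). This proves the first bound.

Let $R'$ be the expectation of $R$ conditional on the second branch, and let $n\ge2$ be the number of members of $O$ with positive surplus. For $2\le j\le n$, the intervals $I_j=(L_{j+1}/U,\,L_j/U]$ have length $s_j/U$ and partition $(0,1]$. Put $F_j=\int_{I_j}f$ and $\lambda_j=\int_{I_j}\sqrt f$.

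Fix $3\le j\le n$ and $i\le j$. If $uD_i\in(L_{j+1},L_j]$, then Lemma~\ref{lemma:quantile} shows that $i$ accepts an offer of at least $s_{j+1}$. By~\eqref{eq:D}, we have $0<L_j\le L_3\le D_i\le U$. As $u^2f(u)$ is nondecreasing, this event has probability
\[
\int_{L_{j+1}}^{L_j}\frac{f(y/D_i)}{D_i}\,dy
\ \ge\ \frac{D_i}{U}\int_{L_{j+1}}^{L_j}\frac{f(y/U)}{U}\,dy=\frac{D_i}{U}F_j .
\]
For fixed $i$, these events are disjoint. Also, $\sum_{i\le j}D_i=jU-s_2-(s_2+\dots+s_j)\ge(j-2)U$. Therefore $R'\ge\sum_{j=3}^n(j-2)s_{j+1}F_j$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sqrt{H_kR'}\ge\sum_{j=3}^n\sqrt{s_{j+1}F_j}.
\end{equation}

The same inequality on $I_j$ gives $\lambda_j^2\le F_js_j/U$, and $f\le M$ gives $\lambda_j\le\sqrt M s_j/U$. Hence
\[
\sqrt{\frac{s_{j+1}F_j}{U}}\ \ge\ \sqrt{\frac{s_{j+1}}{s_j}}\,\lambda_j
\ \ge\ \frac{s_{j+1}}{s_j}\,\lambda_j
\ \ge\ \lambda_j-\sqrt M\,\frac{s_j-s_{j+1}}{U}.
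\]
Let $z=\sqrt{H_kR'/U}$. Summing over $j\ge3$ and using~\eqref{eq:cs}, we get
\[
z\ge\lambda-\lambda_2-\sqrt M s_3/U\ge\lambda-2\sqrt M s_2/U .
\]
Since $z^2\ge2\lambda z-\lambda^2$ and $\lambda\le1$, this yields $H_kR'\ge\lambda^2U-Cs_2$.

In the first branch, $R\ge s_2$. Therefore
\[
\E[R]\ge\frac{Cs_2+H_kR'}{H_k+C}\ge\frac{\lambda^2U}{H_k+C}.
\]
By~\eqref{eq:lift}, we conclude that $(H_k+C+1)\,\E[\profit(A^*)]\ge\lambda^2U+c_1\ge\lambda^2\,\OPTm$.\qed
\end{prf}

For instance, the uniform density gives expected surplus profit at least $\OPTm/(H_k+5)$, with a welfare fraction that tends to $1/2$.

\section{Upper bounds on Surplus Profit}\label{sec:upper}

The impossibility results use the \emph{unconstrained instance}, in which there are $k$ passengers, every trip is an alternative, and all costs and reserve prices are zero. Here $s_i=v_i$, $\OPT=\sum_is_i$ and $\OPTm=\OPT-\max_is_i$. Passengers are no longer named by rank.

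\subsection{Deterministic auctions}

Given a deterministic strategy-proof auction and the bids of the others, let the \emph{threshold} $\tau_i\in[0,\infty]$ be the infimum of the bids with which $i$ is served. A served passenger has $s_i\ge\tau_i$. This passenger pays at most $\tau_i$, since otherwise a winning bid close to $\tau_i$ would be a profitable deviation.

The idea of the next proof is that, after seeing one very high bid, an auction with high welfare can set high thresholds for only a few other passengers. So there are two passengers who can both bid very high and both pay little.

\begin{theorem}\label{theo:detupper}
Let $k\ge3$ and $0<\eps\le1/8$. Suppose that a deterministic strategy-proof auction for the unconstrained instance always has $V_s(A^*)\ge(1-\eps)\OPT$. Then there are bids for which $\OPTm\ge\OPT/2>0$, the WMS auction serves at least two passengers, and the given auction has
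\[
\profit(A^*)\le\frac{32\,\eps}{H_k}\,\OPTm .
\]
\end{theorem}
\begin{prf}
Draw $z_1,\dots,z_k$ independently from $\{1,\dots,k\}$, with $\Pr[z_j\ge t]=1/t$ for $t=1,\dots,k$. Then $\E[z_j]=H_k$, and $t\Pr[z_j\ge t]\le1$ for every real $t\ge0$. Let $Z=(k-1)H_k$ and $G=Z/(4\eps)-Z$. Our assumptions give $G\ge Z/(8\eps)\ge Z\ge k$.

Let $z^i$ be the bids obtained from $z$ by replacing $z_i$ with $G$. For $j\ne i$, let $E_{ij}$ be the event that the threshold of $j$ at $z^i$ exceeds $k$. This event is independent of $z_j$, and it implies that $j$ is not served at $z^i$. Taking the expectation of the welfare guarantee at $z^i$, we obtain
\[
H_k\sum_{j\ne i}\Pr[E_{ij}]\le\eps(G+Z)=\frac{(k-1)H_k}{4}.
\]
This holds for every $i$, so some pair $i\ne j$ has $\Pr[E_{ij}]+\Pr[E_{ji}]\le1/2$.

Now let both $i$ and $j$ bid $G$, and let every other passenger $l$ bid $z_l$. Let $Y\ge0$ be the sum of the thresholds $\tau_l$ over those $l\notin\{i,j\}$ with $z_l\ge\tau_l$. The passengers outside $\{i,j\}$ pay at most $Y$ in total. Since $\tau_l$ is independent of $z_l$, we have $\E[Y]\le k-2$. With probability at least $1/2$, neither $E_{ij}$ nor $E_{ji}$ occurs, so some such outcome has $Y\le2(k-2)$.

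In this outcome, $j$ has the same threshold as at $z^i$, and $i$ has the same threshold as at $z^j$. So each of them pays at most $k$, and
\[
\profit(A^*)\le2k+2(k-2)=\frac{4Z}{H_k}\le\frac{32\,\eps\,G}{H_k}.
\]
The two highest bids equal $G$, so $\OPTm\ge\max\{G,\OPT/2\}$. Finally, $wm(\{i,j\})=2G$ exceeds the value of $wm$ on every single passenger, so WMS serves at least two.\qed
\end{prf}

As $\lceil\log_2k\rceil+3=O(H_k)$, Theorem~\ref{theo:profit} has the optimal dependence on both $k$ and $\eps$ in this range. It also needs some hypothesis on the bids, as we show in~\ref{appendix:hypothesis}.

\subsection{Randomized auctions}

Let $\alpha_k(\eps)$ be the supremum of the numbers $\alpha$ with the following property. For all reserve prices and downward closed alternatives with at most $k$ passengers each, some auction that is strategy-proof in expectation satisfies, for all bids,
\begin{equation}\label{eq:guarantee}
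\E[V_s(A^*)]\ge(1-\eps)\OPT\qquad\text{and}\qquad\E[\profit(A^*)]\ge\alpha\,\OPTm .
\end{equation}
We first record some properties of the function $\rho$ defined in~\eqref{eq:rho}.

\begin{lemma}\label{lemma:rho}
The function $\rho$ is continuous on $(0,1)$, is less than $1$ for $\eps<1/2$, and equals $1$ for $\eps\ge1/2$. As $\eps\to0$, we have $\rho(\eps)\sim\eps\ln(1/\eps)$.
\end{lemma}
\begin{prf}
As an infimum of nonnegative affine functions, $\rho$ is finite and concave, and hence continuous. The claims about $1/2$ follow from
\[
\mu\left(\eps+\frac1{e^\mu-1}\right)=\mu\left(\eps-\frac12\right)+\frac\mu2\coth\frac\mu2,
\]
since the last term is at least $1$ and equals $1+O(\mu^2)$ as $\mu\to0$.

Let $h=\ln(1/\eps)$. If $\mu\ge h$, then $\mu\eps\ge\eps h$. If $\mu<h$, then $\mu/(e^\mu-1)\ge h/(e^h-1)\ge\eps h$. So $\rho(\eps)\ge\eps h$. The choice $\mu=\ln(1+h/\eps)$ gives $\rho(\eps)\le(1+o(1))\eps h$.\qed
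\end{prf}

\begin{theorem}\label{theo:frontier}
For every fixed $\eps\in(0,1)$,
\[
\lim_{k\to\infty}\alpha_k(\eps)\ln k=\rho(\eps).
\]
This limit is approached by RQ auctions, which are strategy-proof and budget-balanced for every outcome of their coins.
\end{theorem}
\begin{prf}
We begin with the lower bound. For $a>0$, let
\[
f(u)=\frac{a(1+a)}{(u+a)^2}\qquad\text{and}\qquad\mu=\ln(1+1/a).
\]
Then $f$ is a bounded density on $[0,1]$, the function $u^2f(u)$ is nondecreasing, and $a=1/(e^\mu-1)$. Integration gives
\[
\delta=a(1+a)\mu-a\qquad\text{and}\qquad\lambda^2=a(1+a)\mu^2=\mu(\delta+a)\ge\rho(\delta).
\]
The mean $\delta$ is continuous in $a$, tends to $0$ as $a\to0$, and tends to $1/2$ as $a\to\infty$. So we may fix $a$ to give any mean with $0<\delta<\min\{\eps,1/2\}$. For all large $k$, Theorem~\ref{theo:random} then gives~\eqref{eq:guarantee} with $\alpha=\rho(\delta)/(H_k+C+1)$. Thus $\liminf_k\alpha_k(\eps)\ln k\ge\rho(\delta)$. Letting $\delta$ increase to $\min\{\eps,1/2\}$ and using Lemma~\ref{lemma:rho}, we get $\liminf_k\alpha_k(\eps)\ln k\ge\rho(\eps)$.

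For the upper bound, fix $\mu>0$ and take $k$ so large that $\theta=\mu/\ln k<1$. Consider an auction for the unconstrained instance that satisfies~\eqref{eq:guarantee} with $\alpha\ge0$. Draw the surpluses independently from $[1,k]$, with $\Pr[s_i\ge z]=z^{\theta-1}$ for $1\le z\le k$. This distribution has density $(1-\theta)z^{\theta-2}$ below $k$ and an atom of mass $k^{\theta-1}$ at $k$. Its mean is $1+\Gamma$, where $\Gamma=(e^\mu-1)/\theta$. Hence
\[
\E[\OPT]=k(1+\Gamma)\qquad\text{and}\qquad\E[\OPTm]\ge\E[\OPT]-k=k\Gamma .
\]

Let $\pi_i(z)$ be the probability, over the other bids and the coins, that $i$ is served when bidding $z$. By Myerson's characterization~\cite{Myerson}, the expected utility of $i$ at value $z$ equals $\int_1^z\pi_i$ plus the expected utility at value $1$, which is nonnegative. Therefore
\begin{align*}
\E[p_i]&\le\E[s_i\pi_i(s_i)]-\int_1^k\pi_i(z)z^{\theta-1}\,dz
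=k^\theta\pi_i(k)-\theta\int_1^k\pi_i(z)z^{\theta-1}\,dz\\
&\le1+\theta\int_1^k(1-\pi_i(z))z^{\theta-1}\,dz
\le1+\frac{\theta}{1-\theta}\,\E[s_i(1-\pi_i(s_i))],
\end{align*}
where the second inequality uses $\pi_i(k)\le1$ and $k^\theta=1+\theta\int_1^kz^{\theta-1}dz$. Summed over $i$, the last expectation is the expected loss of surplus welfare, which is at most $\eps k(1+\Gamma)$. So~\eqref{eq:guarantee} implies
\[
\alpha\,k\Gamma\le k+\frac{\theta}{1-\theta}\,\eps k(1+\Gamma),
\]
and consequently
\[
\alpha\ln k\le\frac{\mu}{e^\mu-1}+\frac{\mu\eps}{1-\theta}\left(1+\frac1\Gamma\right).
\]
As $k\to\infty$, we have $\theta\to0$ and $\Gamma\to\infty$. Taking the infimum over $\mu$ afterwards gives $\limsup_k\alpha_k(\eps)\ln k\le\rho(\eps)$.\qed
\end{prf}

\section{Multiple Drivers}\label{sec:multi}

As in~\cite{SS}, several drivers can share one auction, provided that all bids are collected at once and the reserve prices do not depend on the driver. An alternative is then a set of passengers that can be split into one feasible trip per driver. If the trips of each driver are downward closed, so are these alternatives, and Theorems~\ref{theo:sp}, \ref{theo:welfare}, \ref{theo:profit} and~\ref{theo:random} apply unchanged. Each driver's cost is covered by the reserve prices of that driver's own passengers.

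This is the setting in which $k$ is large. With $d$ drivers who serve at most three passengers each, we may take $k=3d$. On instances where WMS serves at least two passengers, its guaranteed profit fraction has order $1/(d\log d)$. The QG auction with a fixed $\eps\le1/3$ guarantees order $1/\log d$, and its welfare guarantee does not deteriorate with $d$. Like $\mathrm{VCG}_s$, it requires exact solutions of the underlying routing problem.

\section{Conclusion and future research}\label{sec:conclusion}

For downward closed alternatives, and under the hypothesis used for WMS, a deterministic auction can keep nearly all of the surplus welfare while collecting a logarithmic fraction of it as profit. For a small welfare loss $\eps$, the best deterministic fraction has order $\eps/\log k$. For fixed $\eps$ and large $k$, the best randomized fraction of $\OPTm$ is asymptotically $\rho(\eps)/\ln k$.

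The leading constant for deterministic auctions remains open, as does the exact trade-off for small values such as $k=3$. It would also be useful to obtain guarantees when the reserve prices produce alternatives that are not downward closed, and when drivers and passengers arrive over time.

\appendix

\section{Deterministic auctions need a hypothesis on the bids}\label{appendix:hypothesis}

With no hypothesis on the bids, a deterministic auction loses a factor linear in $k$ against $\OPTm$. Micali and Valiant~\cite{MV} give a bound of this kind for combinatorial auctions. For completeness, we prove a version for our setting.

\begin{theorem}
For $k\ge2$ and every deterministic strategy-proof auction for the unconstrained instance, there are bids with $\OPTm>0$ and $\profit(A^*)\le\OPTm/(k-1)$.
\end{theorem}
\begin{prf}
Suppose not. When everyone bids $1$, some passenger $i$ is served, and so has threshold at most $1$. Raise the bid of $i$ to any $y\ge1$. Then $\OPTm=k-1$, so the profit exceeds $1$, while $i$ pays at most $1$. Hence some passenger $j(y)\ne i$ is served and has threshold at most $1$. Among the $k$ numbers $(2k^2)^n$ with $1\le n\le k$, there are two, $y<y'$, with $j(y)=j(y')$. Call this passenger $j$.

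Let $j$ bid $y'$, let $i$ bid $z\in\{y,y'\}$, and let all others bid $1$. Every passenger other than $i$ pays at most $1$, and $\OPTm\ge z$. So $i$ is served and pays more than $z/k-k\ge z/(2k)$. The threshold of $i$ is the same for both values of $z$. The case $z=y$ shows that it is at most $y$, and the case $z=y'$ shows that it exceeds $y'/(2k)\ge ky$. This is a contradiction.\qed
\end{prf}

\end{document}
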